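# Fisher-symmetric measurements with a continuum of fiducial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher-symmetric measurement (FSM) attains the Gill-Massar bound for all $2d-2$ parameters of a $d$-dimensional pure state, but it is designed for one fiducial state, which must be learned beforehand. We ask how many fiducial states one measurement can have. For exact Fisher symmetry and single-copy measurements with finitely many outcomes, we show that the set of fiducial states has zero Berry curvature and dimension $k\le d-1$. The least number of outcomes that reaches dimension $k$ is $2d-1+k(k+1)/2$ for $k\le d-2$, and $d^2$ for $k=d-1$. For $d\ge3$ we classify the measurements with $k=d-1$: they are tuned to the moduli of the amplitudes in a basis and are Fisher symmetric for almost all phases. As an application, a measurement on one basis followed by a single FSM attains the Gill-Massar bound asymptotically for almost every pure state.

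## I. Introduction

Estimating a pure state is a basic task in the characterization of quantum devices. Its cost depends on the sample size $N$, on the number of measurement outcomes, and on how much must be known about the state before the measurement is chosen. The Gill-Massar bound (GMB) sets the best asymptotic average infidelity at $(d-1)/N$ [1, 2].

Li *et al.* [3] showed that the GMB is attained at any prescribed fiducial state by an FSM, for which $2d-1$ outcomes are necessary and sufficient. Vargas, Delgado, and Pereira [4] extended the use of FSMs to unknown states. They measure one basis, estimate the whole state with two FSMs, and use that estimate as the fiducial state of a third FSM, for a total of $7d-3$ outcomes.

Some prior information is unavoidable. The continuous covariant measurement is Fisher symmetric at every pure state [2], but Zhu and Hayashi proved that no single-copy measurement with finitely many outcomes is [5]. Later work has therefore relaxed exact symmetry. Projective 3-designs [6], and even five random bases [7, 8], retain a constant fraction of the quantum Fisher information at every pure state. Moreover, $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ bases come within $\epsilon$ of Fisher symmetry everywhere [8]. For exact symmetry, these results leave open everything between one state and all states.

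In this work, we determine how large the set of fiducial states of a finite single-copy measurement can be. The question is suggested by the protocol of Ref. [4], whose preliminary basis reveals only the $d-1$ independent moduli of the amplitudes. We show that these moduli suffice to design an FSM for almost all values of the phases, and that no finite measurement can leave more than $d-1$ parameters free. We also find the exact number of outcomes needed to leave $k$ parameters free, for every $d$ and $k$.

Measurements that are optimal along a whole family of states are known for great circles of a qubit [9] and for pure-state models with an antiunitary symmetry [10]. There, only the parameters along the family are estimated. Here all $2d-2$ parameters must be estimated optimally at every state of the family.

## II. Results

### A. Fisher symmetric measurements

Let $d\ge2$. Throughout, a positive operator-valued measure (POVM) acts on one copy of $\mathbb C^d$ and has a finite number $n$ of nonzero elements $E_\alpha$. At a unit vector $\psi$, the quantum and classical Fisher information along a displacement $v\perp\psi$ are
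$$Q(v)=4|v|^2,\qquad C(v)=\sum_{\alpha:\,p_\alpha>0}\frac{(\partial_vp_\alpha)^2}{p_\alpha},$$
with $p_\alpha=\psi^\dagger E_\alpha\psi$. As in Refs. [3, 5], outcomes of zero probability are omitted.

We call $\psi$ a *fiducial state* if $C=Q/2$ in every direction, and we denote by $\mathcal F\subset\mathbb{CP}^{d-1}$ the set of fiducial states. This set is semialgebraic, so it has a well-defined real dimension.

If $\psi\in\mathcal F$, then every element has rank one, $E_\alpha=\varphi_\alpha\varphi_\alpha^\dagger$, and every $p_\alpha$ is positive [1, 3]. We write $v_\alpha=\varphi_\alpha^\dagger v$ for Greek indices, while $v_j$ denotes a coordinate in an orthonormal basis $\{|j\rangle\}$. For a rank-one POVM, a state with all $\psi_\alpha\neq0$ is fiducial if and only if
$$\sum_\alpha\frac{\bar\psi_\alpha}{\psi_\alpha}\,v_\alpha^2=(\psi^\dagger v)^2\qquad\text{for all }v\in\mathbb C^d. \tag{1}$$
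This criterion and the results below are proved in the Supplementary Material (SM).

### B. Measurements with a continuum of fiducial states

Fix moduli $a_j>0$ with $\sum_ja_j^2=1$, and let $T_a$ be the $(d-1)$-dimensional torus of states with $|\psi_j|=a_j$. A *toric FSM* consists of the vectors
$$a_j|j\rangle\qquad\text{and}\qquad\sqrt{c_s}\,\big(a_l|j\rangle+e^{i\theta_s}a_j|l\rangle\big),\quad j<l. \tag{2}$$
The weights $c_s>0$ and phases $\theta_s$ may depend on the pair $j<l$, and for each pair they satisfy
$$\sum_sc_s=1,\qquad\sum_sc_se^{i\theta_s}=0.$$
Every state of $T_a$ whose outcome probabilities are all positive is fiducial (SM, Sect. I B). Taking $c_s=1/2$ and $\theta_s\in\{0,\pi\}$ gives $d^2$ outcomes.

A smaller fiducial set needs fewer outcomes. On the subspace $\sum_jv_j=0$ of $\mathbb C^m$, consider the vectors
$$\big(|j\rangle-|l\rangle\big)/\sqrt m,\qquad j<l. \tag{3}$$
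The state $(z_1,\dots,z_m)/\sqrt m$ is fiducial whenever the $z_j$ are distinct complex numbers of modulus one with zero sum. These states are closed equilateral polygons in the plane, and they form a manifold of dimension $m-3$.

### C. Size of the fiducial set

Both constructions are optimal. The first restriction holds however many outcomes are used (SM, Sects. I C and II).

**Theorem 1.** *For every finite POVM, $\dim\mathcal F\le d-1$. Moreover, the Berry curvature vanishes on every smooth submanifold contained in $\mathcal F$: its tangent vectors $u,v\perp\psi$ satisfy $\operatorname{Im}u^\dagger v=0$.*

Thus two canonically conjugate parameters can never both be left free. The second restriction gives the cost of each free parameter (SM, Sect. IV).

**Theorem 2.** *The least number of outcomes of a POVM whose fiducial set is nonempty and has dimension at least $k$ is*
$$n(d,k)=\begin{cases}2d-1+\dfrac{k(k+1)}2,&0\le k\le d-2,\\[2mm] d^2,&k=d-1.\end{cases} \tag{4}$$

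The case $k=0$ is the theorem of Li *et al.* [3]. The case $k=1$ shows that an FSM with $2d-1$ outcomes has only finitely many fiducial states. At the other extreme, the measurement is rigid (SM, Sect. III).

**Theorem 3.** *Let $d\ge3$. A finite POVM has $\dim\mathcal F=d-1$ if and only if, after proportional elements are merged, it is a toric FSM in some orthonormal basis. In that case $\mathcal F$ agrees with $T_a$ up to a set of lower dimension.*

The condition $d\ge3$ is needed. The equal mixture of two distinct qubit bases with Bloch axes $\mathbf n_1,\mathbf n_2$ is Fisher symmetric at $\mathbf n$ when the axes have nonzero orthogonal projections on the tangent plane. This gives the curve $(\mathbf n\cdot\mathbf n_1)(\mathbf n\cdot\mathbf n_2)=\mathbf n_1\cdot\mathbf n_2$ with the points $\pm\mathbf n_1,\pm\mathbf n_2$ removed. The mixture is toric only when the bases are unbiased.

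### D. Estimation method

Theorems 1 and 2 fix the number of parameters that must be adjusted to obtain an exact FSM (SM, Sect. V A).

**Corollary 4.** *Let $n\ge2d-1$, and let $k^*$ be the largest $k\le d-1$ with $n(d,k)\le n$. Consider semialgebraic families of POVMs with at most $n$ outcomes such that every pure state is fiducial for some member. The least dimension of such a family is $2d-2-k^*$.*

The toric FSMs give a method that adjusts only $d-1$ parameters:

1. Measure $N_0=\lceil\sqrt N\rceil$ copies in the basis $\{|j\rangle\}$. From the counts $n_j$, set $\hat a_j^2=(n_j+1)/(N_0+d)$.
2. Measure the remaining copies with the toric FSM of moduli $\hat a$, with $c_s=1/3$ and $\theta_s\in\{0,2\pi/3,4\pi/3\}$. It has $d(3d-1)/2$ outcomes.
3. From the frequencies $\hat p_\alpha$ of step 2, return a pure state $\hat\psi$ that minimizes $\sum_\alpha\big(\sqrt{p_\alpha(\hat\psi)}-\sqrt{\hat p_\alpha}\big)^2$.

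**Proposition 5.** *Fix a state with $(\psi_j\bar\psi_l)^3\notin(-\infty,0]$ for all $j<l$, as holds for almost every state. Then the infidelity $I=1-|\psi^\dagger\hat\psi|^2$ of this method satisfies $N\,\mathbb E[I]\to d-1$ as $N\to\infty$.*

The proof is in SM, Sect. V B.

## III. Discussion

We have determined the tradeoff between the number of outcomes of an FSM and the dimension of its fiducial set. The last measurement of Ref. [4] has $2d-1$ outcomes and is adapted to all $2d-2$ parameters, and Corollary 4 shows that exact Fisher symmetry requires this. Even a single POVM with $7d-3$ outcomes can leave fewer than $\sqrt{10d}$ parameters free. With $d^2$ outcomes half of the parameters can be left free, and further outcomes give no improvement. Two-copy measurements, in contrast, can be Fisher symmetric at all pure states with at most $4d^2$ outcomes [5].

Our lower bounds concern exact symmetry, so they are consistent with the approximate constructions of Refs. [6–8]. Proposition 5 is a pointwise asymptotic statement, and it does not provide finite-sample guarantees like those of Ref. [4].

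The proofs rest on the operator-valued form $\sum_\alpha E_\alpha\,{\rm d}\log\psi_\alpha$. Such forms appear in Veselov's $\vee$-systems [11] and in Dunkl connections [12]. Equation (3) is the root system of type $A$, and the toric FSM with $d^2$ outcomes is a deformation of type $B$. No result from that theory is used below.

---

# Supplementary Material

## I. Fiducial sets

### A. Criterion for Fisher symmetry

Let the POVM have rank one, assume that all $\psi_\alpha\ne0$, and put $\zeta_\alpha=\bar\psi_\alpha/\psi_\alpha$. Since $\partial_vp_\alpha=2\operatorname{Re}(\bar\psi_\alpha v_\alpha)$,
$$C(v)=2|v|^2+2\operatorname{Re}\sum_\alpha\zeta_\alpha v_\alpha^2 .$$
Varying the phase of $v$ shows that $\psi$ is fiducial exactly when $\sum_\alpha\zeta_\alpha v_\alpha^2$ vanishes on $\psi^\perp$. Completeness gives $\sum_\alpha\zeta_\alpha\psi_\alpha v_\alpha=\psi^\dagger v$ for every $v$, so this condition is equivalent to Eq. (1).

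We use two consequences. Merging proportional elements does not change $\mathcal F$. Also, if a subspace $U$ contains a fiducial state, that state remains fiducial for the POVM on $U$ obtained by projecting each $\varphi_\alpha$ onto $U$.

### B. Explicit constructions

*Tori.* In Eq. (2), the elements of the pair $j<l$ add up to $a_l^2|j\rangle\langle j|+a_j^2|l\rangle\langle l|$, so all the elements add up to the identity. On $T_a$ we have $\bar\psi_j=a_j^2/\psi_j$, which gives $\zeta=e^{i\theta_s}\bar\psi_j\bar\psi_l/(a_ja_l)$ for the vectors of this pair. Their contribution to the left side of Eq. (1) is
$$\frac{\bar\psi_j\bar\psi_l}{a_ja_l}\sum_sc_se^{i\theta_s}\big(a_lv_j+e^{-i\theta_s}a_jv_l\big)^2=2\Big(\sum_sc_s\Big)\bar\psi_j\bar\psi_l\,v_jv_l. \tag{S1}$$
The vector $a_j|j\rangle$ contributes $\bar\psi_j^2v_j^2$. The total is $(\psi^\dagger v)^2$, as required.

*Polygons.* The vectors of Eq. (3) form a POVM because $\sum_{j<l}|v_j-v_l|^2=m|v|^2$ when $\sum_jv_j=0$. Here $\zeta_{jl}=-\bar z_j\bar z_l$, and
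$$-\frac1m\sum_{j<l}\bar z_j\bar z_l(v_j-v_l)^2=\frac1m\Big(\sum_j\bar z_jv_j\Big)^2-\frac1m\Big(\sum_j\bar z_j\Big)\sum_l\bar z_lv_l^2=(\psi^\dagger v)^2 .$$
For $m\ge3$, the roots of unity solve $\sum_jz_j=0$, and this constraint has real rank two whenever the $z_j$ are distinct. Removing the global phase leaves dimension $m-3$.

*Adding a dimension.* Let $f$ be a new unit vector orthogonal to the original space. Replace one vector $\varphi$ by the three vectors $(\varphi+e^{2\pi is/3}f)/\sqrt3$, with $s=0,1,2$. The result is a POVM on the larger space. For $\psi$ in the original space, the three outcomes have the same $\zeta$ as $\varphi$, and
$$\tfrac13\sum_s\big(\varphi^\dagger v+e^{-2\pi is/3}f^\dagger v\big)^2=(\varphi^\dagger v)^2 .$$
Hence all fiducial states survive, at the cost of two outcomes.

For $k\le d-2$, take $m=k+3$ and add $d-k-2$ dimensions. The number of outcomes is
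$$\binom{k+3}2+2(d-k-2)=2d-1+\frac{k(k+1)}2 .$$
Together with the toric FSM, this proves the upper bounds in Theorem 2.

### C. Complexification

The set $\mathcal F$ is a finite disjoint union of connected semialgebraic analytic manifolds, which we call strata. The Zariski closure of each stratum is irreducible and has the same dimension [13]. Fix a stratum $S$ of dimension $k$.

We replace $\psi$ and $\psi^\dagger$ by an independent column $x$ and row $y$ with $yx=1$, and write $x_\alpha=\varphi_\alpha^\dagger x$ and $y_\alpha=y\varphi_\alpha$. Consider the complex variety of matrices $xy$ with all $x_\alpha y_\alpha\neq0$, and let $X$ be the Zariski closure in it of $\{\psi\psi^\dagger:\psi\in S\}$. Then $X$ is irreducible of complex dimension $k$. Equation (1) and its conjugate extend to $X$:
$$\sum_\alpha\frac{y_\alpha}{x_\alpha}\,\varphi_\alpha^\dagger\otimes\varphi_\alpha^\dagger=y\otimes y, \tag{S2}$$
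$$\sum_\alpha\frac{x_\alpha}{y_\alpha}\,\varphi_\alpha\otimes\varphi_\alpha=x\otimes x. \tag{S3}$$
Applying one factor of Eq. (S2) to a vector $v$ gives
$$yM_x(v)=(yv)\,y,\qquad M_x(v)=\sum_\alpha\frac{v_\alpha}{x_\alpha}E_\alpha. \tag{S4}$$
Thus $yv$ is an eigenvalue of $M_x(v)$, and
$$|yv|\le\sum_\alpha|v_\alpha/x_\alpha|. \tag{S5}$$

Fix $x$ and finitely many distinct solutions $y$. For a general $v$ they are eigenvectors with distinct eigenvalues, so they are linearly independent, as in Dedekind's lemma on characters. The map $X\to\mathbb{CP}^{d-1}$, $xy\mapsto[x]$, therefore has at most $d$ points in each fiber. The closure $Y$ of its image is irreducible of complex dimension $k$, and it is the Zariski closure of $S$ in $\mathbb{CP}^{d-1}$. In particular, $k\le d-1$.

**Lemma S1.** *If $S$ spans $\mathbb C^d$, then for each $\beta$ the vectors $\varphi_\gamma$ that are not orthogonal to $\varphi_\beta$, including $\varphi_\beta$ itself, span $\mathbb C^d$.*

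*Proof.* Suppose $v$ is orthogonal to all of them. Evaluating Eq. (S2) on $\varphi_\beta\otimes v$ gives $\bar\psi_\beta\,\psi^\dagger v=0$ on $S$. Since $\psi_\beta\ne0$, we get $v=0$. ∎

## II. Berry curvature

In this section we complete the proof of Theorem 1. We use Deligne's theorem [14]: on a smooth complex projective variety, every global differential form with at most logarithmic poles along a normal crossing divisor is closed.

Fix the scaling $(x,y)\mapsto(cx,y/c)$ by setting one of the $x_\alpha$ equal to $1$. Then $\omega=y\,{\rm d}x$ is a regular one-form on the smooth part of $X$. By resolution of singularities, this smooth part is the complement of a normal crossing divisor in a smooth projective variety.

In local coordinates the divisor is $z_1\cdots z_m=0$. Each $x_\alpha$ has no zeros or poles outside it, so it is a Laurent monomial in $z_1,\dots,z_m$ times a nonvanishing holomorphic function. Let $\xi$ be one of the fields $z_i\partial_i$ with $i\le m$, or $\partial_i$ with $i>m$. Then $\xi(x_\alpha)/x_\alpha$ is locally bounded. By Eq. (S5), $\omega(\xi)$ is locally bounded, and hence extends holomorphically. So $\omega$ has at most logarithmic poles, and ${\rm d}\omega=0$.

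The form ${\rm d}\omega={\rm d}y\wedge{\rm d}x$ does not depend on the scaling. On $S$ it equals ${\rm d}\psi^\dagger\wedge{\rm d}\psi$, whose value on $(u,v)$ is $2i\operatorname{Im}u^\dagger v$. The smooth points of $X$ are dense in $S$, so this form vanishes on $S$.

Finally, any smooth submanifold contained in $\mathcal F$ has a dense open subset that lies locally in single strata. The form vanishes there, and hence everywhere on the submanifold by continuity. ∎

## III. Fiducial sets of maximal dimension

In this section we prove the necessity in Theorem 3. Let $d\ge3$ and $k=d-1$, and merge proportional elements. The strategy is to regard $y$ as an algebraic function of $x$ and to read off the POVM from one of its poles.

### A. Existence of a pole

Now $Y=\mathbb{CP}^{d-1}$. Over a Zariski open set, $y$ has finitely many locally holomorphic branches $y(x)$, homogeneous of degree $-1$, whose symmetric functions are rational. By Eq. (S5), the branches are locally bounded away from the hyperplanes $x_\alpha=0$.

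Fix $\beta$, write $\varphi_\beta=\sqrt w\,e$ with $|e|=1$, and let $H=e^\perp$. Put $x=te+u$ with $u\in H$, and work near a point of $H$ that lies on no other hyperplane. For $v\in H$, the matrix $M_x(v)$ is holomorphic there, so $yv$ is bounded. The matrix $tM_x(e)=w\,ee^\dagger+O(t)$ is also holomorphic, so its eigenvalue $t\,ye$ is either $O(t)$ or $w+O(t)$. In the first case $y$ is bounded. We call $\beta$ a *pole* if the second case occurs arbitrarily close to some such point.

At least one pole exists. Otherwise the sum of the branches would be a rational function that is locally bounded outside a set of codimension two, and hence a polynomial. Being homogeneous of degree $-1$, it would vanish, which contradicts $yx=1$.

Let $\beta$ be a pole. The eigenvalue $w+O(t)$ is simple, so its left eigenvector $\xi$, normalized by $\xi e=1$, is holomorphic. By Eq. (S4), the corresponding branch is $yv=\xi M_x(v)e$. It is therefore meromorphic near the chosen point, with
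$$ye=\frac wt+\sigma(u)+O(t),\qquad yv=\eta_u(v)+O(t)\quad(v\in H).$$
It satisfies Eqs. (S2) and (S3) identically, by analytic continuation.

### B. Expansion at a pole

For $\gamma\neq\beta$, the projection of $\varphi_\gamma$ onto $H$ spans a line. Choose one unit vector $\lambda$ on each line that occurs, and write
$$x_\gamma=b_\gamma t+c_\gamma u_\lambda,\qquad u_\lambda=\lambda^\dagger u,\qquad c_\gamma\neq0 .$$
Summing over the outcomes on that line, define
$$B_\lambda=\sum|b_\gamma|^2,\qquad C_\lambda=\sum|c_\gamma|^2,\qquad G_\lambda=\sum\bar b_\gamma c_\gamma .$$
With $r=d-1$ and $B=1-w$, completeness gives $\sum_\lambda B_\lambda=B$ and $\sum_\lambda C_\lambda=r$. Let $\Lambda=\{\lambda:B_\lambda>0\}$ and $p=|\Lambda|$. By Lemma S1, $\Lambda$ spans $H$, so $p\ge r$.

For $\gamma\ne\beta$ we have
$$\frac{y_\gamma}{x_\gamma}=\frac{\bar b_\gamma(w/t+\sigma)+\bar c_\gamma\eta_u(\lambda)}{c_\gamma u_\lambda}-\frac{w|b_\gamma|^2}{c_\gamma^2u_\lambda^2}+O(t).$$
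Evaluate Eq. (S2) on $e\otimes v$ with $v\in H$. The terms of order $1/t$ give
$$\eta_u(v)=\sum_{\lambda\in\Lambda}B_\lambda\frac{v_\lambda}{u_\lambda}. \tag{S6}$$
Next evaluate it on $v\otimes v$. The terms of order $1/t$ give $\sum_\lambda G_\lambda v_\lambda^2/u_\lambda=0$, which also removes $\sigma$ from the terms of order one. Those terms give
$$\sum_\lambda\Big[\frac{C_\lambda\eta_u(\lambda)}{u_\lambda}-\frac{wB_\lambda}{u_\lambda^2}\Big]v_\lambda^2=\eta_u(v)^2 .$$
This is an identity of rational functions on $H$. Comparing the double poles along $u_\lambda=0$, we obtain
$$C_\lambda=w+B_\lambda\qquad(\lambda\in\Lambda). \tag{S7}$$

Let $A=\{\alpha:\varphi_\alpha\in H\}$. For $\alpha\in A$, let $\Lambda_\alpha$ be the set of $\lambda\in\Lambda$ that are not orthogonal to $\varphi_\alpha$, and let $m_\alpha=|\Lambda_\alpha|\ge1$. By Eq. (S6),
$$\eta_u(\varphi_\alpha)=\frac{P_\alpha(u)}{\prod_{\lambda\in\Lambda_\alpha}u_\lambda},$$
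where $P_\alpha$ is a nonzero form of degree $m_\alpha-1$. As $t\to0$, the terms of Eq. (S3) outside $A$ tend to zero, so
$$\sum_{\alpha\in A}\frac{u_\alpha}{\eta_u(\varphi_\alpha)}\,\varphi_\alpha\otimes\varphi_\alpha=u\otimes u. \tag{S8}$$

**Lemma S2.** *For $\alpha\in A$, either $m_\alpha=1$, or $m_\alpha=2$ and $P_\alpha\propto u_\alpha$. In the second case, $\varphi_\alpha$ lies in the span of $\Lambda_\alpha$ and is parallel to no element of $\Lambda$.*

*Proof.* No $u_\lambda$ with $\lambda\in\Lambda$ divides $P_\alpha$. For $\lambda\in\Lambda_\alpha$, this holds because Eq. (S6) has a pole there. For $\lambda\notin\Lambda_\alpha$, evaluate at $u=\varphi_\alpha$. There $u_\lambda=0$, while the fraction above equals $\sum_{\mu\in\Lambda_\alpha}B_\mu>0$.

Let $\Gamma$ be a component of $\{P_\alpha=0\}$. Take a general line $u(\tau)$ through a general point $u(0)\in\Gamma$. Then $\eta=\eta_{u(\tau)}$ is holomorphic at $\tau=0$. For $\gamma\in A$, let $o_\gamma\ge0$ be the order of vanishing of $\eta(\varphi_\gamma)$ there. Apply $\tau\,({\rm d}\eta/{\rm d}\tau)\otimes u(0)^\dagger$ to Eq. (S8) and let $\tau\to0$. This gives
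$$\sum_{\gamma\in A}o_\gamma\,|u_\gamma(0)|^2=0 .$$
Hence $\Gamma=\{u_\alpha=0\}$, and $o_\gamma=0$ for $\gamma\neq\alpha$. All the other terms of Eq. (S8) are then bounded, so $o_\alpha=1$. Therefore $P_\alpha$ is a constant or a constant times $u_\alpha$.

In the second case, $P_\alpha$ is a combination of the two forms $u_\lambda$ with $\lambda\in\Lambda_\alpha$, and it is divisible by no $u_\lambda$ with $\lambda\in\Lambda$. This proves the last assertion. ∎

### C. Construction of the basis

We now show that $\Lambda$ is an orthonormal basis of $H$. Write $w_\alpha=|\varphi_\alpha|^2$. Applying $\eta_u$ to one factor of Eq. (S8) gives $\sum_{\alpha\in A}E_\alpha u=Bu$ on $H$, and so $\sum_{\alpha\in A}w_\alpha=rB$.

Fix $\lambda\in\Lambda$ and restrict Eq. (S8) to $u_\lambda=0$. The terms with $\lambda\in\Lambda_\alpha$ vanish. Apply to one factor the functional of Eq. (S6) with its $\lambda$ term omitted. This gives
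$$\sum_{\alpha\in A:\,\lambda\notin\Lambda_\alpha}E_\alpha u=(B-B_\lambda)u\qquad\text{on }H\cap\lambda^\perp .$$
These outcomes thus have total weight $(r-1)(B-B_\lambda)$, and those with $\lambda\in\Lambda_\alpha$ have total weight $B+(r-1)B_\lambda$. Summing over $\Lambda$ gives $\sum_{\alpha\in A}m_\alpha w_\alpha=(p+r-1)B$. Since $m_\alpha\in\{1,2\}$, the outcomes with $m_\alpha=1$ have total weight
$$W_1=2rB-(p+r-1)B=B-(p-r)B .$$

Let $W$ be the total weight of the outcomes parallel to an element of $\Lambda$. Lemma S2 gives $W\le W_1$. The lines outside $\Lambda$ carry exactly the remaining outcomes of $A$, so $\sum_{\lambda\notin\Lambda}C_\lambda=rB-W$. With Eq. (S7), the identity $\sum_\lambda C_\lambda=r$ becomes $pw+B+rB-W=r$, that is,
$$W=B+(p-r)w .$$
Since $p\ge r$ and $W\le W_1$, we conclude that $p=r$ and $W=W_1$.

Thus the $u_\lambda$ with $\lambda\in\Lambda$ are coordinates on $H$, and every outcome with $m_\alpha=1$ is parallel to some $\lambda\in\Lambda$. Its coefficient in Eq. (S8) is a multiple of $u_\lambda^2$. For $m_\alpha=2$ the coefficient is a multiple of $u_\lambda u_\mu$ with $\lambda\neq\mu$. Every square $u_\lambda^2$ occurs in $u\otimes u$, so every $\lambda\in\Lambda$ is parallel to an outcome with $m_\alpha=1$. This means that $\Lambda$ is orthonormal.

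**Lemma S3.** *If $\beta$ is a pole, then $\varphi_\beta/|\varphi_\beta|$ belongs to an orthonormal basis with the following properties. Every basis vector is parallel to an outcome. Every outcome has at most two nonzero coordinates. Every pair of coordinates is the support of at least two outcomes.*

*Proof.* Take the basis $\{e\}\cup\Lambda$. An outcome $\gamma\neq\beta$ outside $A$ lies in the span of $e$ and one $\lambda\in\Lambda$, and the outcomes in $A$ were described above. This proves the first two properties, and the first implies $\psi_j\neq0$ on $S$. Evaluating Eq. (S2) on $|j\rangle\otimes|l\rangle$ shows that some outcome has support $\{j,l\}$. A second one is needed to cancel the $(j,l)$ entry of $\sum_\alpha E_\alpha$. ∎

### D. Conclusion of the proof

Fix a basis given by Lemma S3. We claim that every pole, for any stratum of dimension $d-1$, is parallel to a basis vector. Suppose that a pole $\gamma$ has support $\{j,l\}$. Since $d\ge3$, there is an outcome $\gamma'$ with support $\{j,m\}$, where $m\notin\{j,l\}$, and it is not orthogonal to $\gamma$. By Lemma S3 applied to $\gamma$, the plane spanned by these two outcomes contains at least four outcomes. But this plane contains only three lines with at most two nonzero coordinates in the fixed basis. This is a contradiction.

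It follows from Sect. III A that every branch of $x_jy_j$ is locally bounded outside a set of codimension two. The symmetric functions of these branches are rational and homogeneous of degree zero, so they are constant. Since $X$ is irreducible, $x_jy_j$ is a constant $a_j^2$, which equals $|\psi_j|^2>0$ on $S$. Hence $S$ is an open subset of $T_a$.

Substitute $y_j=a_j^2/x_j$ in Eq. (S2). For $\varphi_\alpha=b|j\rangle+b'|l\rangle$ with $bb'\ne0$, no other term has a pole along $x_\alpha=0$. So $ba_j^2x_l+b'a_l^2x_j$ is proportional to $\bar bx_j+\bar b'x_l$, which means $|b|a_j=|b'|a_l$. Up to a phase, $\varphi_\alpha$ therefore has the form in Eq. (2).

The off-diagonal completeness relation gives $\sum_sc_se^{i\theta_s}=0$. Equations (1) and (S1) then give $\sum_sc_s=1$. The diagonal completeness relation gives weight $a_j^2$ to the outcome parallel to $|j\rangle$. So the POVM is toric, and its weights determine $a$, which is thus the same for all strata of dimension $d-1$. Together with Sect. I B, this proves Theorem 3. ∎

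## IV. Number of outcomes

In this section we prove that a stratum $S$ of dimension $k$ forces
$$n\ge2d-1+k(k+1)/2. \tag{S9}$$
This gives the lower bounds of Theorem 2 for $k\le d-2$ and for $d=2$. For $k=d-1\ge2$, Theorem 3 gives $n\ge d+2\binom d2=d^2$.

We use two known results.

*Kneser's theorem for componentwise products* [15]. For nonzero subspaces $\mathcal Z,\mathcal A\subset\mathbb C^n$, let $\mathcal{ZA}$ be the span of the componentwise products. Let ${\rm St}=\{g\in\mathbb C^n:g\mathcal{ZA}\subset\mathcal{ZA}\}$ be its stabilizer. Then
$$\dim\mathcal{ZA}\ge\dim\mathcal Z+\dim\mathcal A-\dim{\rm St}.$$
Moreover, ${\rm St}$ is spanned by the indicator vectors of a partition of $\{1,\dots,n\}$.

*Castelnuovo's bound* [16]. An irreducible projective variety of codimension $c$ that spans its ambient space lies on at most $c(c+1)/2$ linearly independent quadrics. Equality holds exactly when its degree is $c+1$.

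### A. Counting inequality

Let $U$ be the span of $S$, of dimension $D\ge k+1$. Let $h$ be the dimension of the span of $\{\psi\otimes\psi:\psi\in S\}$. This is also the dimension of the space of quadratic forms restricted to $Y$. Castelnuovo's bound gives $h\ge(k+1)D-k(k+1)/2$, or equivalently
$$h+2(d-D)\ge2d-2+\frac{k(k+1)}2+(k-1)(D-k-2). \tag{S10}$$

Let $\mathcal A$, $\mathcal A'$, and $\mathcal A''$ be the images of $\mathbb C^d$, $U$, and $U^\perp$ under $v\mapsto(v_\alpha)_\alpha$. Let $\mathcal Z$ be the span of the vectors $(\zeta_\alpha)_\alpha$ for $\psi\in S$, and put $\mathcal P=\mathcal{ZA}$. Three facts follow from Eq. (1) and from $\zeta_\alpha\psi_\alpha=\bar\psi_\alpha$:

1. $\dim\mathcal Z\ge h$.
2. $\sum_\alpha f_\alpha g_\alpha=0$ for all $f\in\mathcal P$ and $g\in\mathcal A''$.
3. The complex conjugate of $\mathcal A'$ is contained in $\mathcal P$.

Let $J_1,J_2,\dots$ be the partition given by the stabilizer of $\mathcal P$, and let a subscript $i$ denote restriction to $J_i$. Write $z_i$, $D_i$, and $D_i''$ for the dimensions of $\mathcal Z_i$, $\mathcal A_i'$, and $\mathcal A_i''$. Both $z_i$ and $D_i$ are at least one, since all $\psi_\alpha\ne0$.

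The space $\mathcal P$ is the direct sum of the spaces $\mathcal P_i=\mathcal Z_i\mathcal A_i$, each of which has a one-dimensional stabilizer. Facts 2 and 3 therefore hold on each block. They show that $|J_i|\ge\dim\mathcal P_i+D_i''$, and that $\mathcal A_i'$ is orthogonal to $\mathcal A_i''$, so $\dim\mathcal A_i=D_i+D_i''$. Kneser's theorem now gives
$$|J_i|\ge z_i+D_i-1+2D_i''.$$
Since $\sum_iD_i''\ge d-D$ and $\sum_iz_i\ge\dim\mathcal Z\ge h$, we obtain
$$n\ge\sum_i(z_i+D_i-1)+2(d-D)\ge h+2(d-D). \tag{S11}$$
Note that $D_i$ is the dimension spanned by the projections onto $U$ of the vectors in $J_i$. Likewise, $z_i$ is the dimension spanned by the functions $\zeta_\alpha$ on $S$ with $\alpha\in J_i$.

Equations (S10) and (S11) prove Eq. (S9) when $k=0$, where $D=1$, and when $k\ge2$ and $D\ge k+3$. The remaining cases are treated next.

### B. The case $k\ge2$ and $D=k+1$

By Theorem 3, the POVM projected onto $U$ is toric after merging. Hence $\zeta_\alpha$ is a constant times $\bar\psi_j\bar\psi_l$, where $\{j,l\}$ is the support of the projection of $\varphi_\alpha$ and $j=l$ is allowed. These $h=D(D+1)/2$ monomials are linearly independent on $S$, so $z_i$ is the number of different supports in $J_i$.

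Consider the $D-1$ supports $\{0,l\}$ with $l\neq0$. If $g$ of them occur in more than one block, then $\sum_iz_i\ge h+g$. For each of the other $D-1-g$, a single block contains all the outcomes with that support, and their projections span $|0\rangle$ and $|l\rangle$. A block containing $m\ge1$ such supports has $D_i\ge m+1$. Therefore $\sum_i(D_i-1)\ge D-1-g$, and Eq. (S11) gives
$$n\ge\frac{D(D+1)}2+D-1+2(d-D)=2d-1+\frac{k(k+1)}2 .$$

### C. The cases $k=1$, and $k\ge2$ with $D=k+2$

Suppose that Eq. (S9) fails. Then Eqs. (S10) and (S11) are equalities. By the equality case of Castelnuovo's bound, $Y\subset\mathbb P(U)$ is a rational normal curve if $k=1$ (a line if $D=2$), and an irreducible quadric hypersurface if $k\ge2$. In both cases $Y$ is cut out by quadrics and is smooth in codimension one.

Equality in Eq. (S11) forces $D_i=1$ for all $i$, with at most $h$ blocks. So the POVM projected onto $U$ has at most $h$ outcomes after merging. From now on we work with this POVM on $U$.

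By Eq. (S3), there are exactly $h$ outcomes, and the tensors $\varphi_\alpha\otimes\varphi_\alpha$ form a basis of the span of the $\psi\otimes\psi$. Every quadric containing $Y$ therefore contains each $[\varphi_\alpha]$, so $[\varphi_\alpha]\in Y$. For $[x]\in Y$, expand
$$x\otimes x=\sum_\alpha q_\alpha(x)\,\varphi_\alpha\otimes\varphi_\alpha .$$
The $q_\alpha$ form a basis of the quadratic forms on $Y$. Equations (S2) and (S3) give
$$q_\alpha(\varphi_\beta)=\delta_{\alpha\beta},\qquad y_\alpha=\frac{x_\alpha}{q_\alpha},\qquad y\otimes y=\sum_\alpha\frac{\varphi_\alpha^\dagger\otimes\varphi_\alpha^\dagger}{q_\alpha}. \tag{S12}$$
In particular, $y=\sum_\alpha y_\alpha\varphi_\alpha^\dagger$ is a rational function of $x$.

Let $\Gamma\subset Y$ be an irreducible component of the zero set of some $q_\alpha$, and let $\nu$ be the order of the pole of $y$ along $\Gamma$. The tensors in the last sum of Eq. (S12) are linearly independent, so
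$$\max_\alpha\operatorname{ord}_\Gamma q_\alpha=2\nu>0. \tag{S13}$$
We show that this is impossible.

*Curves.* For $k=1$, each $q_\alpha$ is a binary form of degree $2D-2=h-1$ with $h-1$ distinct zeros. All its zeros are simple, contradicting Eq. (S13).

*Quadrics, with some $\Gamma$ not linear.* Let $\beta$ attain the maximum in Eq. (S13). Then $x_\beta=q_\beta y_\beta$ vanishes on $\Gamma$. Since $\Gamma$ is not a linear space, it is the whole section $Y\cap\{x_\beta=0\}$, an irreducible quadric that spans this hyperplane. No other $x_\alpha$ vanishes on $\Gamma$, so $\beta$ is the only maximizer. By Eq. (S12), the leading coefficient of $y$ along $\Gamma$ is then proportional to $\varphi_\beta^\dagger$.

If $\varphi_\gamma$ is not orthogonal to $\varphi_\beta$, it follows that $y_\gamma$ has a pole along $\Gamma$. Hence $q_\gamma$ vanishes on $\Gamma$, and on $Y$ it equals $x_\beta$ times a linear form. There are thus at most $D$ such vectors $\varphi_\gamma$. By Lemma S1 they form a basis of $U$, which includes $\varphi_\beta$. This contradicts the completeness relation $\varphi_\beta=\sum_\gamma(\varphi_\gamma^\dagger\varphi_\beta)\varphi_\gamma$, in which all $D\ge4$ coefficients are nonzero.

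*Quadrics, with every $\Gamma$ linear.* A linear space of codimension one in an irreducible quadric contains the singular locus of the quadric. Every $q_\alpha$ has zeros on $Y$, so all the $q_\alpha$ vanish on that locus. They span the quadratic forms on $Y$, so $Y$ is smooth. A smooth quadric of dimension $k$ contains no linear space of dimension above $k/2$. Hence $k=2$, $Y=\mathbb P^1\times\mathbb P^1$, and $h=9$.

The zero divisor of each $q_\alpha$ consists of two horizontal and two vertical lines, counted with multiplicity. It contains exactly eight of the nine points $[\varphi_\gamma]$. A line contains at most three of these points, because their tensor squares are linearly independent. By Eq. (S13), every line that occurs in some $q_\alpha$ occurs doubled in some $q_\gamma$.

Choose $q_\beta$ with divisor $2L+M_1+M_2$, where $L$ is horizontal. Eight points need three lines, so $M_1\neq M_2$. Some $q_\gamma$ has divisor $2M_1+L_1+L_2$, and likewise $L_1\neq L_2$. A horizontal line other than $L$ contains at most two points outside $M_1$, namely one on $M_2$ and $[\varphi_\beta]$. The divisor of $q_\gamma$ thus contains at most $3+3+2$ points. Equality requires three points on $M_1$ and three points on $L\setminus M_1$.

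The same holds for $M_2$. So $L\cup M_1\cup M_2$ contains nine points, contradicting $q_\beta(\varphi_\beta)=1$. This proves Eq. (S9) and Theorem 2. ∎

## V. Adaptive estimation

### A. Number of adapted parameters

Let $\Theta$ be a family as in Corollary 4. The set of pairs $(\mathcal E,\psi)$ with $\mathcal E\in\Theta$ and $\psi$ fiducial for $\mathcal E$ is semialgebraic. By Theorems 1 and 2, its dimension is at most $\dim\Theta+k^*$. It projects onto $\mathbb{CP}^{d-1}$, so $\dim\Theta\ge2d-2-k^*$.

Conversely, take a POVM with at most $n$ outcomes and a stratum $S$ of dimension $k^*$, and fix $\psi\in S$. Choose a smooth semialgebraic submanifold $G$ of the unitary group through the identity, of dimension $2d-2-k^*$, that moves $\psi$ in directions complementary to $S$. By the inverse function theorem, $GS$ contains an open set. Finitely many unitary translates of this set cover $\mathbb{CP}^{d-1}$. The corresponding rotated POVMs form the required family. ∎

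### B. Average infidelity

Let $a_j=|\psi_j|$ and $N'=N-N_0$. The hypothesis of Proposition 5 says that all $a_j>0$ and that the toric FSM of moduli $a$ has positive probabilities at $\psi$. Hence $\psi$ is fiducial for it. Choose a compact neighborhood $K$ of $a$ on which the moduli and the probabilities at $\psi$ stay positive.

For $\hat a\in K$, the outcomes $\hat a_j|j\rangle$ determine the diagonal of a density matrix, and the three outcomes of each pair then determine the off-diagonal entry. By compactness there is a constant $c$ such that, for all $\hat a\in K$ and all pure states $\chi$,
$$1-|\psi^\dagger\chi|^2\le c\,\big|\sqrt{p(\chi)}-\sqrt{p(\psi)}\big|^2 .$$
The definition of $\hat\psi$ and the triangle inequality give
$$I\le4c\,\big|\sqrt{\hat p}-\sqrt{p(\psi)}\big|^2\le4c\sum_\alpha\frac{(\hat p_\alpha-p_\alpha)^2}{p_\alpha}.$$
Conditionally on $\hat a\in K$, the second moment of $N'I$ is therefore uniformly bounded.

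Now condition on any sequence $\hat a\to a$. The vector $\sqrt p$ is smooth in the moduli and the state near $(a,\psi)$. Its Jacobian $R$ with respect to the state at that point satisfies $R^{\mathsf T}R=C/4$ and $R^{\mathsf T}\sqrt p=0$. By the central limit theorem, $\sqrt{N'}(\sqrt{\hat p}-\sqrt p)$ tends to a centered Gaussian with covariance $(\mathbb I-\sqrt p\sqrt p^{\,\mathsf T})/4$.

Linearizing the least-squares equations shows that $\sqrt{N'}$ times the displacement $v$ from $\psi$ to $\hat\psi$ tends to a centered Gaussian with covariance $C^{-1}=\mathbb I_{2d-2}/2$. Since $I=|v|^2(1+o(1))$, the moment bound gives $N'\,\mathbb E[I\mid\hat a]\to d-1$.

Finally, $\hat a\to a$ in probability, and Hoeffding's inequality gives $\mathbb P(\hat a\notin K)=o(1/N)$. Since $N'/N\to1$, bounded convergence proves Proposition 5. ∎
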